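\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.6cm,right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\near}{\lambda_N^{\mathrm{near}}}
\newcommand{\far}{\lambda_N^{\mathrm{far}}}

\begin{document}
\title[Multiple Saddle-Point Matrices with Random Schur Complement Errors]{The Spectral Gap of Block Diagonally Preconditioned Multiple Saddle-Point Matrices\\ with Random Schur Complement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

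\begin{abstract}
We study block diagonal preconditioning of block tridiagonal saddle-point systems with $N+1$ blocks when the nested Schur complements carry random errors. If each preconditioned Schur complement has spectrum in $[\alpha,\beta]$, the worst-case condition number grows at least like $(\beta/\alpha)^{N/2}$. For independent errors with Haar distributed eigenvectors and large enough blocks, we prove a high-probability bound $O(N\rho^{N/2})$, where $\rho>1$ is the ratio of the arithmetic to the harmonic mean of these spectra. A related bound, with a dimension-dependent factor, holds for all bounded unbiased errors. We then specialize the Haar model to equal block sizes, zero diagonal blocks after the first, and a common limiting error distribution supported on an interval. Letting first the block size and then $N$ tend to infinity, we determine both endpoints of the spectral gap at zero, including the constants. The endpoint of sign $(-1)^N$ has order $N^{-1}\rho^{-N/2}$, and the other has order $N^{-2}$.
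\end{abstract}

\maketitle

\section{Introduction}
Let $\mathcal A\boldsymbol x=\boldsymbol b$ be a multiple saddle-point linear system with coefficient matrix
\[
\mathcal A=\begin{bmatrix}
A_0&B_1^T&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^T\\
&&B_N&(-1)^NA_N
\end{bmatrix},\qquad N\ge1 .
\]
The blocks $A_k\in\R^{n_k\times n_k}$ are symmetric positive semi-definite, $A_0$ is definite, $n_0\ge\dots\ge n_N$, and each $B_k$ has full row rank. The ideal block diagonal preconditioner is $\mathcal P_D=\texttt{blkdiag}(S_0,\dots,S_N)$, with $S_0=A_0$ and $S_k=A_k+B_kS_{k-1}^{-1}B_k^T$. In practice it is replaced by
\begin{equation}\label{inexact}
\mathcal P=\texttt{blkdiag}(\widehat S_0,\dots,\widehat S_N),\qquad \widehat S_k\approx\tilde S_k,\qquad \tilde S_0=A_0,\quad \tilde S_k=A_k+B_k\widehat S_{k-1}^{-1}B_k^T,
\end{equation}
with $\widehat S_k$ symmetric positive definite, so that each level inherits the errors of the previous ones. We measure the error committed at level $k$ by
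\[
W_k=\tilde S_k^{1/2}\widehat S_k^{-1}\tilde S_k^{1/2},
\]
which is similar to $\widehat S_k^{-1}\tilde S_k$. We write $\Q=\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ and $\kappa(\Q)=\|\Q\|\,\|\Q^{-1}\|$.

For the ideal preconditioner, Sogn and Zulehner \cite{SZ} proved a sharp bound of order $N$ on the condition number, and eigenvalue intervals were obtained in \cite{BMPP}. Inexact blocks were treated in \cite{BG} for $N=2$, in \cite{BMPP} by perturbation, and in \cite{BB} for arrow-shaped matrices. For arbitrary $N$, Bergamaschi, Mart\'inez and Pilotto \cite{BMP} enclose the spectrum of $\Q$ by means of the zeros of a sequence of parametric polynomials $U_k$. These inexact bounds use only extremal eigenvalues, so they must allow for the worst alignment of the errors. If $\sigma(W_k)\subset[\alpha,\beta]$ and $A_k=0$ for $k\ge1$, both inner endpoints of the enclosure in \cite{BMP} are $O((\alpha/\beta)^{N/2})$; see Remark~\ref{worst}. The random tests in \cite[Section 6]{BMP} suggest that typical problems behave differently. One inner bound is loose there, the negative one for $N=2,4$ and the positive one for $N=3$.

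In this work we ask what the gap around zero really is when the errors are random. Let $\rho$ be the ratio of the arithmetic to the harmonic mean of the spectrum of the errors, and let $\varepsilon=\beta/\alpha-1$. There are two answers.
\begin{itemize}
\item For every $\mathcal A$, and under a condition on the conditional means of $W_k^{\pm1}$, the growth factor $\beta/\alpha$ is replaced by $\rho$, up to explicit fluctuation factors (Theorem~\ref{thm1}). For unbiased errors, $\kappa(\Q)=O(N)$ with high probability when $N\varepsilon^2\log d$ is bounded, $d$ being the order of $\mathcal A$. For independent errors with Haar distributed eigenvectors the logarithm can be dropped. In the worst case, $N\varepsilon=O(\log N)$ is necessary.
\item For Haar distributed eigenvectors, equal block sizes $n$, $A_k=0$ for $k\ge1$, and a common limiting error distribution supported on $[\alpha,\beta]$, the spectrum has a deterministic limit as $n\to\infty$. As $N\to\infty$, its inner endpoint of sign $(-1)^N$ has order $N^{-1}\rho^{-N/2}$, and the other has order $N^{-2}$. Theorems~\ref{thm2} and~\ref{thm3} give the constants.
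\end{itemize}
The second result has the parity pattern observed in \cite{BMP}, although those test matrices are not drawn from our model. It also matters for the solver. If the spectrum lies in two intervals $[-L_-,-l_-]\cup[l_+,L_+]$ of equal length, the preconditioned MINRES residuals satisfy \cite{Greenbaum}
\begin{equation}\label{minres}
\frac{\|r_k\|}{\|r_0\|}\le2\left(\frac{\sqrt{L_-L_+}-\sqrt{l_-l_+}}{\sqrt{L_-L_+}+\sqrt{l_-l_+}}\right)^{\lfloor k/2\rfloor}.
\end{equation}
This depends on the product of the inner endpoints. In the second setting we therefore obtain $O(N^{3/2}\rho^{N/4})$ iterations, whereas the worst-case enclosure gives no estimate better than order $(\beta/\alpha)^{N/2}$.

Several ideas come from neighboring fields. Cancellation of unbiased errors is central to randomized elimination \cite{KS} and to concentration bounds for matrix products \cite{HNTW}. Following a fixed vector through rotation invariant factors is the method of \cite{CN}; for related Lyapunov exponents of chiral band matrices see \cite{Shapiro}. The factor $eN$ in Theorem~\ref{thm2} has a precedent in Kargin's result on the support of free multiplicative convolution powers \cite{Kargin}. A gap of order $N^{-2}$ is familiar to physicists as the minigap of a diffusive conductor \cite{BBS}, and our limiting differential equation is of the Usadel type used there. Randomized triangular preconditioners for $N=2$ are studied in \cite{LH}. We know of no earlier analysis of random errors in \eqref{inexact} for arbitrary $N$.

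The paper is organized as follows. Section~\ref{sec2} proves the condition number bounds. Section~\ref{sec3} reduces the limit $n\to\infty$ to a scalar recurrence. The two inner endpoints are computed in Sections~\ref{sec4} and~\ref{sec5}. Section~\ref{sec6} contains the MINRES estimate and an example, and Section~\ref{sec7} concludes.

\section{Condition number of the preconditioned matrix with random errors}\label{sec2}
The matrix $\mathcal A$ is deterministic. We denote by $\E_{k-1}$ the expectation conditional on $W_0,\dots,W_{k-1}$, and by $\|\cdot\|_p$ the $L^p$ norm of a random variable.

\begin{assumption}\label{ass1}
There are constants $0<\alpha\le h\le a\le\beta$, with $\alpha<\beta$, such that for all $k$
\[
\sigma(W_k)\subset[\alpha,\beta],\qquad \E_{k-1}W_k\preceq aI,\qquad \E_{k-1}W_k^{-1}\preceq h^{-1}I .
\]
\end{assumption}

\begin{definition}
The errors are \emph{isotropic} if $W_k=O_kD_kO_k^T$, where the $D_k$ are deterministic diagonal matrices and the $O_k$ are independent Haar distributed orthogonal matrices.
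\end{definition}

For isotropic errors, $a$ is an upper bound for the arithmetic means of the eigenvalues of the $W_k$, and $h$ is a lower bound for their harmonic means. We set $\rho=a/h$ and let $\theta_k$ be the alternating product $h^{-1}\cdot a\cdot h^{-1}\cdots$ with $k+1$ factors:
\begin{equation}\label{theta}
\theta_k=\rho^{k/2}/h\quad(k\text{ even}),\qquad \theta_k=\rho^{(k+1)/2}\quad(k\text{ odd}).
\end{equation}
Then $\theta_j\le\Theta\rho^{k/2}$ for $j\le k$, where $\Theta=\max\{1/h,\sqrt\rho\}$.

The blocks of $\Q$ are $(-1)^kE_k$ and $R_k$, with $E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2}$ and $R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2}$. Since $E_k+R_kR_k^T$ is similar to $W_k$ (with $R_0=0$),
\begin{equation}\label{outer}
\alpha\le\|\Q\|\le\beta+2\sqrt\beta .
\end{equation}
It remains to bound $\Q^{-1}$. Define
\[
X_k=S_k^{-1/2}\widehat S_kS_k^{-1/2},\qquad \tilde X_k=S_k^{-1/2}\tilde S_kS_k^{-1/2},\qquad C_k=S_k^{-1/2}B_kS_{k-1}^{-1/2},\qquad C_0=0 .
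\]
The $C_k$ are deterministic contractions, because $I-C_kC_k^T=S_k^{-1/2}A_kS_k^{-1/2}$. The proof of the first lemma is close to the argument in \cite{SZ}.

\begin{lemma}\label{lem1}
It holds that $\|\Q^{-1}\|\le\sum_{k=0}^N\|X_k\|$. If all $n_k$ are equal and $A_k=0$ for $k\ge1$, there are deterministic orthogonal matrices $V_k$ such that
\[
\|\Q^{-1}\|\ge\Big\|\sum_{k\equiv N\ (\mathrm{mod}\ 2)}V_k^TX_kV_k\Big\| .
\]
\end{lemma}
\begin{proof}
Let $\mathcal M=\mathcal P_D^{-1/2}\mathcal A\mathcal P_D^{-1/2}$ and $\mathcal X=\texttt{blkdiag}(X_k)$. Then $\Q^{-1}$ is similar to $\mathcal X^{1/2}\mathcal M^{-1}\mathcal X^{1/2}$. We have $\mathcal M=\mathcal L\,\texttt{blkdiag}((-1)^kI)\,\mathcal L^T$, where $\mathcal L$ is unit lower bidiagonal with subdiagonal blocks $(-1)^{k-1}C_k$. The blocks of $\mathcal L^{-1}$ are $\Gamma_{kj}=\pm C_k\cdots C_{j+1}$, and $\Gamma_{kj}=\Gamma_{ki}\Gamma_{ij}$ for $k\ge i\ge j$. Hence
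\[
(\mathcal M^{-1})_{ij}=\Big(\sum_{k=i}^N(-1)^k\Gamma_{ki}^T\Gamma_{ki}\Big)\Gamma_{ij},\qquad i\ge j .
\]
The matrices $\Gamma_{ki}^T\Gamma_{ki}$ decrease from $I$ as $k$ grows, so their alternating sum has norm at most one. All blocks of $\mathcal M^{-1}$ are therefore contractions, and
\[
|z^T\mathcal X^{1/2}\mathcal M^{-1}\mathcal X^{1/2}z|\le\Big(\sum_k\|X_k\|^{1/2}\|z_k\|\Big)^2\le\|z\|^2\sum_k\|X_k\| .
\]
In the special case, $C_1,\dots,C_N$ are orthogonal. With $V_k=\Gamma_{k0}$ we get $(\mathcal M^{-1})_{ij}=(-1)^NV_iV_j^T$ for $i\equiv j\equiv N$. The corresponding principal submatrix of $\mathcal X^{1/2}\mathcal M^{-1}\mathcal X^{1/2}$ is $(-1)^NGG^T$, where $G$ is the column of the blocks $X_k^{1/2}V_k$. Its norm is $\|G^TG\|$.
\end{proof}

\begin{Remark}\label{worst}
Take $n_k=1$, $A_k=0$ for $k\ge1$, and $W_N=\alpha$, $W_{N-1}=\beta$, $W_{N-2}=\alpha$, and so on. The last diagonal entry of $\Q^{-1}$ is $(-1)^NX_N$, with $X_N=\alpha^{-1}\beta\alpha^{-1}\cdots$. So $\Q$ has an eigenvalue of sign $(-1)^N$ and modulus $O((\alpha/\beta)^{N/2})$. This eigenvalue is a zero of $U_{N+1}$ for admissible parameters. The enclosure in \cite{BMP} also contains the zeros of $U_N$, so both of its inner endpoints are this small.
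\end{Remark}

The next lemma replaces the nonlinear recursion \eqref{inexact} by a linear inequality.

\begin{lemma}\label{lem2}
For either choice of sign, $X_k^{\pm1}=G^TW_k^{\mp1}G$, where $G$ depends only on $W_0,\dots,W_{k-1}$ and $G^TG=\tilde X_k^{\pm1}$. Moreover $\tilde X_0=I$ and
\begin{equation}\label{linear}
\tilde X_k^{\pm1}\preceq I-C_kC_k^T+C_kX_{k-1}^{\mp1}C_k^T,\qquad k\ge1,
\end{equation}
with equality if $C_k$ is orthogonal.
\end{lemma}
\begin{proof}
Take $G=\tilde S_k^{\pm1/2}S_k^{\mp1/2}$. For the upper sign, \eqref{linear} is an identity, by \eqref{inexact}. It says that $\tilde X_k=J^T\texttt{blkdiag}(I,X_{k-1}^{-1})J$, where $J^T=[(I-C_kC_k^T)^{1/2},\ C_k]$ satisfies $J^TJ=I$. The lower sign follows from the inequality $(J^TZJ)^{-1}\preceq J^TZ^{-1}J$ for positive definite $Z$. The equality case is immediate.
\end{proof}

\begin{lemma}\label{lem3}
Let $V$ be a random symmetric matrix of order $n$ with $\E V\preceq I$. Suppose that its spectrum lies in a fixed positive interval of length at most $\varepsilon$ containing $1$, and let $p\ge1$. Then $\E V^p\preceq e^{p^2\varepsilon^2/8}I$. If $V=ODO^T$ with $D$ deterministic and $O$ Haar distributed, then $\|z^TVz\|_p\le e^{p\varepsilon^2/(4n)}$ for every unit vector $z$.
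\end{lemma}
\begin{proof}
Bounding $x^p$ by its chord gives $\E V^p\preceq(\E\zeta^p)I$, where $\zeta$ has mean one and takes its values at the two endpoints of the interval. By Hoeffding's lemma, $\E\zeta^p\le\E e^{p(\zeta-1)}\le e^{p^2\varepsilon^2/8}$.

For the second claim, $z^TVz$ is the average of the eigenvalues of $V$ with Dirichlet$(\frac12,\dots,\frac12)$ weights. These weights are the limiting proportions in a P\'olya urn with initial mass $\frac12$ in each of $n$ colors. So $z^TVz$ is distributed as the limit of a martingale that starts at a value $\le1$, and whose $i$th increment has conditional range at most $\varepsilon/(n/2+i)$. Hoeffding's lemma gives
\[
\E(z^TVz)^p\le\E e^{p(z^TVz-1)}\le\exp\Big(\frac{p^2\varepsilon^2}8\sum_{i\ge1}\frac1{(n/2+i)^2}\Big)\le e^{p^2\varepsilon^2/(4n)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass1} hold, and put
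\[
\varepsilon=\frac\beta\alpha-1,\qquad \Delta=(N+1)\varepsilon^2,\qquad d=\sum_{k=0}^Nn_k,\qquad \Sigma=\Theta\sum_{k=0}^N\rho^{k/2}.
\]
\begin{enumerate}
\item[(a)] For $0<\delta<1$, with probability at least $1-\delta$,
\[
\|\Q^{-1}\|\le\Sigma\,\exp\Big(\Delta/8+\sqrt{\tfrac12\Delta\log(d/\delta)}\Big).
\]
\item[(b)] If the errors are isotropic and $n_N\ge\Delta$, then with probability at least $1-e^{-n_N/\Delta}$,
\[
\|\Q^{-1}\|\le13\,(1+\Delta/2)\,\Sigma .
\]
\item[(c)] If all $n_k$ are equal, $A_k=0$ for $k\ge1$, and the two mean conditions in Assumption~\ref{ass1} are equalities, then $\E\|\Q^{-1}\|\ge\theta_N+\theta_{N-2}+\theta_{N-4}+\cdots$, the sum being over nonnegative indices.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem3} applies, conditionally on the past, to $W_k/a$ and to $hW_k^{-1}$. Write $c_+=1/h$ and $c_-=a$.

(a) We use the Lieb--Thirring inequality $\tr(Z^{1/2}VZ^{1/2})^p\le\tr(Z^pV^p)$, valid for positive definite $Z,V$ and $p\ge1$ \cite[Section IX.2]{Bhatia}. With $Z=GG^T$ it gives
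\[
\E_{k-1}\tr X_k^{\pm p}\le c_\pm^pe^{p^2\varepsilon^2/8}\tr\tilde X_k^{\pm p}.
\]
The right-hand side of \eqref{linear} is a compression of $\texttt{blkdiag}(I,X_{k-1}^{\mp1})$. By interlacing, $\tr\tilde X_k^{\pm p}\le n_k+\tr X_{k-1}^{\mp p}$. Iterating, we find $\E\tr X_k^p\le d\,(\Theta\rho^{k/2})^pe^{p^2\Delta/8}$. By Lemma~\ref{lem1}, the $L^p$ norm of $\|\Q^{-1}\|$ is at most $d^{1/p}e^{p\Delta/8}\Sigma$. Apply Markov's inequality with $p=1+\sqrt{8\log(d/\delta)/\Delta}$.

(b) Fix $k$, and let $p=\lceil n_k/\Delta\rceil\le2n_k/\Delta$. For $j\le k$ let $N_j^\pm$ be the supremum of $\|z^TX_j^{\pm1}z\|_p$ over deterministic unit vectors $z$. Lemmas~\ref{lem2} and~\ref{lem3}, Minkowski's inequality and $n_j\ge n_k$ give
\[
N_j^\pm\le c_\pm e^{p\varepsilon^2/(4n_k)}\max\{1,N_{j-1}^\mp\},\qquad N_{-1}^\pm=1 .
\]
Therefore $N_k^+\le e^{1/2}\Theta\rho^{k/2}$. Now let $z$ be uniform on the unit sphere and independent of the errors. We have $z^TX_kz\ge\|X_k\|z_1^2$, where $z_1$ is the component of $z$ along a top eigenvector, and
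\[
\E z_1^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{n_k+2i}\ge\Big(\frac{2p}{e(n_k+2p)}\Big)^p .
\]
So the $L^p$ norm of $\|X_k\|$ is at most $e^{3/2}(1+\Delta/2)\Theta\rho^{k/2}$. The same bound holds for the smaller exponent $\lceil n_N/\Delta\rceil$, which does not depend on $k$. Sum over $k$, and apply Lemma~\ref{lem1} and Markov's inequality, noting that $e^{5/2}<13$.

(c) The equality case of Lemma~\ref{lem2} gives $\E X_k=\theta_kI$ by induction. The claim follows from Lemma~\ref{lem1} and the convexity of the norm.
\end{proof}

For fixed $\alpha,\beta,a,h$ with $\rho>1$, part (b) and \eqref{outer} give $\kappa(\Q)=O(N\rho^{N/2})$. Theorem~\ref{thm2} will show that this order is attained.

\begin{corollary}\label{cor1}
Let $\sigma(W_k)\subset[\alpha,\beta]$, and let the approximations be unbiased, that is, $\E_{k-1}\widehat S_k=\tilde S_k$. Then (a) and (b) hold with $\Sigma$ replaced by $(N+1)e^{\Delta/8}$.
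\end{corollary}
\begin{proof}
We have $\E_{k-1}W_k^{-1}=I$, so $\alpha\le1\le\beta$. Since $W_k\preceq(\alpha+\beta)I-\alpha\beta W_k^{-1}$, we can take $h=1$ and $a=1+(1-\alpha)(\beta-1)\le1+\varepsilon^2/4$. Then $\Sigma\le(N+1)\rho^{(N+1)/2}\le(N+1)e^{\Delta/8}$.
\end{proof}

The scale $\varepsilon\asymp N^{-1/2}$ cannot be improved for the expected condition number. Indeed, let $W_k^{-1}$ be isotropic with eigenvalues $1\pm s$ in equal numbers. Then $h=1$ and $\rho=1/(1-s^2)$. In the setting of (c), $\E\|\Q^{-1}\|/N\to\infty$ whenever $Ns^2\to\infty$.

\section{A scalar recurrence for the limiting spectrum}\label{sec3}
From now on we work in the following setting.

\begin{assumption}\label{ass2}
All blocks have order $n$, $A_k=0$ for $k\ge1$, and the errors are isotropic. As $n\to\infty$, the eigenvalue distribution of each $D_k$ converges weakly to a probability measure $\mu$ with support $[\alpha,\beta]$, where $0<\alpha<\beta$. The extremal eigenvalues of $D_k$ converge to $\alpha$ and $\beta$.
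\end{assumption}

We let $a$ and $h$ be the arithmetic and harmonic means of $\mu$, and we keep the notation $\rho=a/h$ and \eqref{theta}. Note that $1<\rho<\beta/\alpha$. Let $w_0,\dots,w_N$ be freely independent positive operators with distribution $\mu$, in a von Neumann algebra with a faithful normal tracial state $\tau$. Define
\[
\mathsf Q=\begin{bmatrix}
w_0&w_1^{1/2}&&\\
w_1^{1/2}&0&\ddots&\\
&\ddots&\ddots&w_N^{1/2}\\
&&w_N^{1/2}&0
\end{bmatrix}.
\]

\begin{proposition}\label{prop1}
For fixed $N$ and any matrices $A_0,B_1,\dots,B_N$ as above, $\sigma(\Q)$ converges in probability to $\sigma(\mathsf Q)$ in the Hausdorff distance as $n\to\infty$.
\end{proposition}
\begin{proof}
Write $\widehat S_k=F_kF_k^T$ with $F_k=\tilde S_k^{1/2}W_k^{-1/2}H_k$, where $H_0=I$ and $H_k=\tilde S_k^{-1/2}B_kF_{k-1}^{-T}$. By \eqref{inexact}, $H_k$ is orthogonal, and it depends only on $W_0,\dots,W_{k-1}$. We have
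\[
F_0^{-1}A_0F_0^{-T}=W_0,\qquad F_k^{-1}B_kF_{k-1}^{-T}=H_k^TW_k^{1/2}H_k .
\]
The matrices $H_k^TW_kH_k$ have the same joint law as the $W_k$. So $\sigma(\Q)$ is distributed as the spectrum of the matrix obtained from $\mathsf Q$ by substituting $W_k$ for $w_k$.

We now use the coupling of \cite{CM}. Let $f$ be the increasing map that carries the semicircle law to $\mu$, extended by constants outside $[-2,2]$. It is continuous because the support of $\mu$ is an interval. Let $G_k$ be independent normalized GOE matrices, with the same eigenvectors as $W_k$ and with eigenvalues in the same order. The ordered eigenvalues of $G_k$ and $W_k$ converge uniformly to the respective quantiles, so $\|W_k-f(G_k)\|\to0$ in probability. By Schultz's theorem \cite{Schultz}, the norms and normalized traces of polynomials in the $G_k$ converge to those of the same polynomials in free semicircular elements. This strong convergence extends to continuous functions and to matrix coefficients, and it implies Hausdorff convergence of spectra \cite{CM}.
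\end{proof}

For small real $\nu$ define the positive invertible operators
\begin{equation}\label{pivots}
Z_{-1}=1,\qquad Z_k=w_k^{1/2}Z_{k-1}^{-1}w_k^{1/2}+(-1)^{N-k}\nu,\qquad k=0,\dots,N .
\end{equation}
The pivots of the block factorization of $\mathsf Q+(-1)^N\nu$ are $(-1)^kZ_k$. In particular $\mathsf Q$ is invertible, and it has spectrum on both sides of zero.

\begin{definition}
Let $(-\far,\near)$ be the largest interval around zero that contains no point of the spectrum of $(-1)^N\mathsf Q$. Let $g(\nu)$ be the value of $\tau$ on the last diagonal block of $((-1)^N\mathsf Q+\nu)^{-1}$.
\end{definition}

For small $\nu$ we have $g(\nu)=\tau(Z_N^{-1})$. Freeness and \eqref{pivots} give $g(0)=\theta_N$.

\begin{lemma}\label{lem4}
The function $g$ is analytic and decreasing on $(-\near,\far)$. It cannot be continued analytically across either endpoint.
\end{lemma}
\begin{proof}
We have $g(\nu)=\int(x+\nu)^{-1}d\varsigma(x)$, where $\varsigma$ is the spectral measure of $(-1)^N\mathsf Q$ in the last block. By Stieltjes inversion, it is enough to show that the support of $\varsigma$ is the whole spectrum. Let $e_k$ be the projection on block $k$, and let $\pi$ be a spectral projection of a $\varsigma$-null set. Since $\tau$ is faithful, $\pi e_N=0$. Then $\pi\mathsf Qe_N=\mathsf Q\pi e_N=0$, and the invertibility of $w_N$ gives $\pi e_{N-1}=0$. Continuing in this way, we get $\pi=0$.
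\end{proof}

The Rayleigh quotients that parametrize the polynomials of \cite{BMP} will be replaced by a family of means.

\begin{definition}
For a positive invertible $T$ and $q\in[0,1]$, let $m_T(q)$ be the unique $m>0$ such that
\begin{equation}\label{mean}
\tau\Big(\frac{T-m}{(1-q)T+qm}\Big)=0 .
\end{equation}
We write $m(q)=m_{w_0}(q)$ and $v(q)=m'(q)/m(q)$.
\end{definition}

With $D=(1-q)T+qm$, the derivatives of the left-hand side of \eqref{mean} in $m$ and $q$ are $-\tau(TD^{-2})$ and $\tau((T-m)^2D^{-2})$. So $m(q)$ is analytic near $[0,1]$, and $v>0$ on $[0,1]$. It increases from $m(0)=h$ to $m(1)=a$, and
\[
v(0)=\int(h/x-1)^2d\mu(x),\qquad v(1)=\int(x/a-1)^2d\mu(x).
\]
We need three properties of these means.
\begin{enumerate}
\item[(M1)] If $x\ge0$, $y>0$ and $q=x/(x+y)$, then $y=m_T(q)$ if and only if $\tau((T+x)^{-1})=1/(x+y)$.
\item[(M2)] $m_{T^{-1}}(1-q)=1/m_T(q)$.
\item[(M3)] If $w$ and $T$ are free, then $m_{w^{1/2}Tw^{1/2}}=m_w\,m_T$.
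\end{enumerate}
The first two are rearrangements of \eqref{mean}. By (M1), $1/m_T(q)$ is the value of Voiculescu's $S$-transform of $T$ at $q-1$. Thus (M3) is the multiplicativity of the $S$-transform on $(-1,0)$ \cite{BV}, extended to the endpoints by continuity.

\begin{definition}
Given $\nu$ and $y$, set $q_{-1}=x_{-1}=0$, $y_{-1}=y$, and for $j=0,\dots,N$
\begin{equation}\label{rec}
\begin{aligned}
j\text{ even:}\quad&q_j=q_{j-1}+\nu\frac{1-q_{j-1}}{y_{j-1}},&(x_j,y_j)&=\frac1{m(q_j)}\big(x_{j-1}+\nu,\ y_{j-1}-\nu\big),\\
j\text{ odd:}\quad&q_j=q_{j-1}(1+\nu y_{j-1}),&(x_j,y_j)&=m(1-q_j)\Big(\frac{x_{j-1}}{1-\nu x_{j-1}},\ \frac{y_{j-1}}{1+\nu y_{j-1}}\Big).
\end{aligned}
\end{equation}
We write $\Phi_N(\nu,y)=y_N$.
\end{definition}

By induction, $q_j=x_j/(x_j+y_j)$. If $m$ were constant, the recurrence for $y_j$ would be the continued fraction for the ratios $U_{k+1}/U_k$, run backwards.

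\begin{proposition}\label{prop2}
For $\nu$ near zero, $\Phi_N(\nu,1/g(\nu))=1$.
\end{proposition}
\begin{proof}
By analyticity we may take $\nu>0$ small, so that $x_j,y_j>0$ for $j\ge0$. Let $T_j=Z_{N-1-j}$ for odd $j$ and $T_j=Z_{N-1-j}^{-1}$ for even $j$. We claim that $y_j=m_{T_j}(q_j)$. Since $T_N=1$, this proves the proposition. For $j=-1$, the claim is the identity $g(\nu)=\tau(Z_N^{-1})$.

Let $j\ge0$, and put $w=w_{N-j}$, which is free from $T_j$. If $j$ is even, \eqref{pivots} reads $T_{j-1}-\nu=w^{1/2}T_jw^{1/2}$. The condition in (M1) is unchanged when $(T,x,y)$ is replaced by $(T-\nu,x+\nu,y-\nu)$. Hence, by (M3),
\[
y_{j-1}-\nu=m_{T_{j-1}-\nu}(q_j)=m(q_j)\,m_{T_j}(q_j).
\]
If $j$ is odd, then $T_{j-1}^{-1}+\nu=w^{1/2}T_j^{-1}w^{1/2}$. By (M2), the triple $(T_{j-1}^{-1},1/x_{j-1},1/y_{j-1})$ satisfies the condition in (M1). Shifting it by $\nu$ in the opposite direction gives
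\[
1/y_{j-1}+\nu=m_{T_{j-1}^{-1}+\nu}(1-q_j)=m(1-q_j)/m_{T_j}(q_j).
\]
In both cases the claim follows from \eqref{rec}.
\end{proof}

\section{The inner endpoint of sign $(-1)^N$}\label{sec4}
On this side of the gap the $q_j$ stay close to zero. Put $\chi=\dfrac{v(0)+v(1)}{2(1-1/\rho)}$.

\begin{lemma}\label{lem5}
Let $\mathcal K$ be a compact subset of $\mathbb C\times(\mathbb C\setminus\{0\})$. For large $N$, the function
\[
\Psi_N(\zeta,G)=\Phi_N\Big(\frac\zeta{\chi N\theta_N},\frac1{\theta_NG}\Big)
\]
is holomorphic near $\mathcal K$, and $\Psi_N\to G^{-1}e^{-\zeta G}$ uniformly on $\mathcal K$.
\end{lemma}
\begin{proof}
Let $r_j=y_j/(y\theta_j)$, where $\theta_{-1}=1$. Then $r_{-1}=1$, $\Psi_N=r_N/G$, and
\begin{equation}\label{ratio}
\frac{r_j}{r_{j-1}}=\Big(1-\frac\nu{y_{j-1}}\Big)\frac{m(0)}{m(q_j)}\quad(j\text{ even}),\qquad
\frac{r_j}{r_{j-1}}=\frac{m(1-q_j)}{m(1)(1+\nu y_{j-1})}\quad(j\text{ odd}).
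\end{equation}
Fix a large $B$, and suppose that $|q_i|$, $|\nu/y_i|$ and $|\nu y_i|$ are at most $B/N$ for $i<j$. This holds for $j=0$. Below, $C$ does not depend on $B$, and $N$ is large in terms of $B$. We have $|q_j|\le3B/N$, so \eqref{ratio} gives $|\log r_i|\le CB(i+1)/N$ for $i\le j$. Since $\nu/y=\zeta G/(\chi N)$ and $\theta_i\asymp\rho^{i/2}$, it follows that
\[
|\nu/y_i|\le C\rho^{-i/4}/N,\qquad |\nu y_i|\le N^{-2}\qquad(i\le j).
\]
Summing the increments in \eqref{rec} gives $|q_j|\le C/N$. If $B>C$, the hypothesis propagates, so these bounds hold up to $j=N$.

For fixed $i$ we have $r_i\to1$, and $\theta_{2i-1}=\rho^i$. By dominated convergence,
\[
Nq_j=\frac{\zeta G}\chi\sum_{0\le i\le j/2}\rho^{-i}+o(1)
\]
uniformly in $j$. Inserting this in \eqref{ratio} yields
\[
\log r_N=-v(0)\sum_{j\text{ even}}q_j-v(1)\sum_{j\text{ odd}}q_j+o(1)=-\zeta G+o(1).\qedhere
\]
\end{proof}

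\begin{theorem}\label{thm2}
As $N\to\infty$ with $\mu$ fixed,
\[
\near\sim\frac{2(1-1/\rho)}{e\,(v(0)+v(1))\,N\theta_N}.
\]
\end{theorem}
\begin{proof}
Let $G_N(\zeta)=g(\zeta/(\chi N\theta_N))/\theta_N$. Then $G_N(0)=1$, and $\Psi_N(\zeta,G_N(\zeta))=1$ near zero. We must show that $\chi N\theta_N\near\to1/e$.

For $|\zeta|<1/e$, the limiting equation $G^{-1}e^{-\zeta G}=1$ has the simple root $G=e^{-\mathrm W(\zeta)}$, where $\mathrm W$ is the principal branch of the Lambert function. Fix $r<1/e$. By Lemma~\ref{lem5} and Rouch\'e's theorem, for large $N$ and $|\zeta|\le r$ the equation $\Psi_N=1$ has a unique root close to this one, and that root is holomorphic in $\zeta$. It equals $1$ at $\zeta=0$, so it continues $G_N$. By Lemma~\ref{lem4}, $\chi N\theta_N\near\ge r$.

Now suppose that $\chi N\theta_N\near>r>1/e$ for infinitely many $N$. As $\zeta$ decreases from $0$ to $-r$, the function $G_N$ increases from $1$. While $G_N\le e^2$, the identity $\Psi_N=1$ persists by analytic continuation, and so
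\[
-\zeta=\frac{\log G_N}{G_N}+o(1)\le\frac1e+o(1).
\]
Thus $G_N$ reaches $e^2$ before $\zeta=-r$. It takes the value $e$ at $-\zeta=1/e+o(1)$, and afterwards the value $e^2$ at $-\zeta=2/e^2+o(1)$. This is impossible because $2/e^2<1/e$.
\end{proof}

\begin{Remark}
The small eigenvalues are not a few outliers. Let $\nu=0$, $0<q<1/2$ and $L>1$. By (M2) and (M3),
\[
x:=\frac q{1-q}\,m_{Z_N}(q)=O\Big(\Big(\frac{m(q)}{m(1-q)}\Big)^{N/2}\Big),
\]
which is exponentially small. By (M1), $\tau(x(Z_N+x)^{-1})=q$, so the distribution of $Z_N$ has mass at least $q-1/L$ in $(0,Lx)$. Since $Z_N^{-1}$ is a diagonal block of $(-1)^N\mathsf Q^{-1}$, interlacing shows that $(-1)^N\Q$ has at least $(q-1/L-o(1))n$ eigenvalues in $(0,Lx)$, with probability tending to one as $n\to\infty$.
\end{Remark}

\section{The inner endpoint of sign $(-1)^{N+1}$}\label{sec5}
On this side the $q_j$ climb to $1/2$, where the two factors in \eqref{rec} cancel, and the recurrence becomes a differential equation. Set
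\[
\omega=m(1/2),\qquad b=\tfrac12(-1)^N\log\omega .
\]
We fix the parity of $N$, and hence $b$. Replace $m$ by $m/\omega$, $\nu$ by $\nu/\sqrt\omega$, and $(x_j,y_j)$ by $\omega^{(-1)^j/2}(x_j,y_j)$. This leaves \eqref{rec} and $v(q)$ unchanged. Now $m(1/2)=1$, and the condition in Proposition~\ref{prop2} reads $y_N=e^b$. In this normalization we put
\[
v=v(1/2),\qquad \Lambda=\tfrac12v\,\nu N^2 .
\]

The limiting problem will be
\begin{equation}\label{bvp}
-u''=\Lambda\cosh u\quad\text{on }(0,1],\qquad u(0+)=-\infty,\qquad u(1)=b,
\end{equation}
with $\Lambda>0$. Every solution satisfies
\begin{equation}\label{energy}
(u')^2=2\Lambda(\sinh s-\sinh u)
\end{equation}
for some $s\ge b$. Define
\begin{equation}\label{K}
\ell(s)=\Big(\int_{-\infty}^s+\int_b^s\Big)\frac{du}{\sqrt{\sinh s-\sinh u}},\qquad K(b)=\max_{s\ge b}\ell(s).
\end{equation}
At $u=s-r$ the integrand equals $(2\cosh(s-r/2)\sinh(r/2))^{-1/2}$. By dominated convergence, $\ell$ is continuous and tends to zero at infinity, so the maximum exists.

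Integrating \eqref{energy} shows that a solution with $\max u=s>b$ has $\sqrt{2\Lambda}=\ell(s)$, and that a solution with $\max u=b$ has $\sqrt{2\Lambda}\le\ell(b)$. Conversely, every $s\ge b$ gives a solution with $\sqrt{2\Lambda}=\ell(s)$. The largest $\Lambda$ for which \eqref{bvp} is solvable is therefore
\[
\Lambda_*=K(b)^2/2 .
\]
Fix $M>b+1$ such that $\ell(M)<\ell(b+1)$.

\begin{definition}
A trajectory of \eqref{rec} with $\nu,y>0$ is \emph{admissible} if $x_j,y_j>0$ for $0\le j\le N$, $y_N=e^b$, and
\begin{equation}\label{adm}
\max_{-1\le j\le N}\log y_j\le M,\qquad \Lambda\le\Lambda_*+1 .
\end{equation}
\end{definition}

Along such a trajectory $q_j$ increases. In the next three lemmas $N$ is large, and the positive constants $c,C$ do not depend on $N$ or on the trajectory.

\begin{lemma}\label{lem6}
An admissible trajectory has the following properties.
\begin{enumerate}
\item[(i)] If $q_J\le1/2$ and $J\ge0$, then $y_i\le y_J+C\nu N$ for $i\le J$, and
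\begin{equation}\label{growth}
x_J\ge x_{J-1}e^{c(1/2-q_J)},\qquad x_J\ge c\,\nu(J+1)^2 .
\end{equation}
\item[(ii)] $q_N\le1/2+C\nu N$, $\ \max_jx_j\le2e^M$, and $\max_j\log y_j\le b+C\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $q_j\le1/2$, both $1/m(q_j)$ and $m(1-q_j)$ are at least $e^{c(1/2-q_j)}$. This gives the first inequality in \eqref{growth}, as well as $x_j\ge\nu$ and $y_j\ge y_{j-1}-C\nu$.

For the second inequality, it suffices to treat the index $J$ that minimizes $x_J/(J+1)^2$ among those with $q_J\le1/2$. Let $l=\lfloor J/4\rfloor$. If $l<2$ we are done, since $x_J\ge\nu$. Otherwise, for even $j$ with $0<j\le J$ we have $q_j/q_{j-1}=1+\nu/x_{j-1}\ge1+\nu/x_J$. Hence $1/2-q_i\ge c\min\{1,\nu l/x_J\}$ for $i\le J-l$. By the choice of $J$ and the first inequality,
\[
4\ge\frac{x_J}{x_{J-2l}}\ge\exp\big(c\min\{l,\nu l^2/x_J\}\big).
\]
So $l\le C$ or $x_J\ge c\nu l^2$, and either case gives the claim.

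(ii) If $q_j>1/2$, both factors are less than one, so $y_{j-1}\ge y_j\ge\dots\ge y_N=e^b$. For these $j$, \eqref{rec} gives $q_j-q_{j-1}\le C\nu$. This proves the bound on $q_N$. Since $q_j\le2/3$, it follows that $x_j\le2y_j\le2e^M$. For the same $j$ we have $\log(y_{j-1}/y_j)\le C\nu N$. Summing these inequalities, and using (i) for the earlier indices, proves the last bound.
\end{proof}

Next we differentiate the trajectory with respect to $\log y$, at fixed $\nu$. Let $\xi_j$ and $\eta_j$ be the derivatives of $\log x_j$ and $\log y_j$, with $\xi_{-1}=0$ and $\eta_{-1}=1$.

\begin{lemma}\label{lem7}
There is $c_0>0$ such that, on an admissible trajectory, $\nu(J+2)^2\le c_0$ implies $\eta_j\ge\eta_i/2>0$ for $-1\le i\le j\le J$.
\end{lemma}
\begin{proof}
Each step of \eqref{rec} is a shift followed by a dilation. The shift maps $(\xi,\eta)$ to
\[
\Big(\frac{x_{j-1}\xi}{x_{j-1}+\nu},\ \frac{y_{j-1}\eta}{y_{j-1}-\nu}\Big)\quad(j\text{ even}),\qquad
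\Big(\frac\xi{1-\nu x_{j-1}},\ \frac\eta{1+\nu y_{j-1}}\Big)\quad(j\text{ odd}).
\]
The derivative of $q_j$ is $q_j(1-q_j)(\xi-\eta)$. So the dilation adds $k_j(\eta-\xi)$ to both components, where $0\le k_j\le C$.

While $\eta>0$, put $\psi=\max\{0,\xi/\eta-1\}$. An even shift neither increases $\psi$ nor decreases $\eta$. An odd shift multiplies $\xi$ and $\eta$ by factors $1+O(\nu)$. A dilation preserves $\xi-\eta$ and multiplies $\eta$ by at least $1-C\psi$. As long as $\psi_{j-1}$ is small, it follows that
\[
\psi_j\le\psi_{j-1}+C(\nu+\psi_{j-1}^2),\qquad \eta_j\ge\eta_{j-1}\big(1-C(\nu+\psi_{j-1})\big).
\]
If $c_0$ is small, induction gives $\psi_j\le2C\nu(j+1)$ for $j\le J$. Reducing $c_0$ if necessary, we get $\sum_{j\le J}C(\nu+\psi_{j-1})\le1/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem8}
Consider a sequence of admissible trajectories with $N\to\infty$ and parameters $\Lambda_N\to\Lambda>0$. Along a subsequence, $\log y_{\lfloor tN\rfloor}$ converges locally uniformly on $(0,1]$ to a solution $u$ of \eqref{bvp}, and $\max_j\log y_j\to\max u$. If, on each trajectory, all $\eta_j$ are nonnegative and one of them vanishes, then $\Lambda=\Lambda_*$.
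\end{lemma}
\begin{proof}
Put $u_j=\log y_j$ and $P_j=N(q_j-1/2)$. By Lemma~\ref{lem6}(ii), $P_N\le C$. If $P_N<0$, then \eqref{growth} gives
\[
e^b\ge x_N\ge x_{\lfloor N/2\rfloor}e^{c|P_N|}\ge c\Lambda_Ne^{c|P_N|}.
\]
So $P_N$ is bounded, and we may assume that it converges. On bounded sets of $(u,P)$, the recurrence reads
\[
u_j=u_{j-1}-\frac{vP_{j-1}}N+O(N^{-2}),\qquad P_j=P_{j-1}+\frac{\Lambda_N}{vN}\,e^{\mp u_{j-1}}+O(N^{-2}),
\]
with the upper sign for even $j$. The first derivatives of the remainders are also $O(N^{-2})$. Two consecutive steps thus form a consistent one-step method for
\[
u'=-vP,\qquad P'=\frac\Lambda v\cosh u,
\]
which is the differential equation in \eqref{bvp}. Each step can be inverted explicitly, so we may run the method backwards from $j=N$. Let $(t_-,1]$ be the maximal interval of the solution with the limiting data at $t=1$. By Gronwall's inequality, the trajectory converges to this solution on compact subsets of $(t_-,1]\cap[0,1]$. The same is true for solutions of the linearized equations with convergent data.

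We cannot have $t_-<0$, because $P_{-1}=-N/2$ is unbounded. By \eqref{energy}, $u\to-\infty$ and $P\to-\infty$ as $t\downarrow t_-$. For $t$ close to $t_-$ we therefore have $q_{\lfloor tN\rfloor}<1/2$ when $N$ is large, and \eqref{growth} gives $e^{u(t)}\ge c\Lambda t^2$. This forces $t_-=0$, so $u$ solves \eqref{bvp}. The bound $y_i\le y_J+C\nu N$ in Lemma~\ref{lem6}(i) controls the indices near zero, and shows that the maxima converge.

For the last assertion, consider the derivative of $(u_j,P_j)$ with respect to $\log y$. Its first component is $\eta_j$. It is nonzero at $j=N$, since each step is a local diffeomorphism in the variables $(q,y)$. Normalize it to unit length at $j=N$, and pass to a subsequence. The normalized $\eta_{\lfloor tN\rfloor}$ converge to a solution $\varphi\ge0$, $\varphi\not\equiv0$, of
\begin{equation}\label{lin}
-\varphi''=\Lambda\sinh(u)\,\varphi .
\end{equation}
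Apply Lemma~\ref{lem7} with $J=\lfloor t_0N\rfloor$ and $t_0>0$ small. It shows that $\varphi$ is bounded on $(0,t_0]$, and that the vanishing $\eta_j$ has $j>J$. So $\varphi$ has a zero in $[t_0,1]$. An interior zero would be double, which is impossible. Hence $\varphi>0$ on $(0,1)$ and $\varphi(1)=0$.

We finish with the convexity argument familiar from \cite{CR}. By \eqref{energy}, $f=e^{u/2}$ satisfies $(f')^2=\frac\Lambda4(1+2f^2\sinh s-f^4)$ and $f(0)=0$. So $u-\log(\Lambda t^2/4)$ is analytic at $t=0$ and is $O(t^2)$. Equation \eqref{lin} then has a regular singular point at $0$, with exponents $2$ and $-1$. As $\varphi$ is bounded, $\varphi=O(t^2)$ and $\varphi'=O(t)$.

Suppose that $\Lambda<\Lambda_*$, and let $u_*$ solve \eqref{bvp} with parameter $\Lambda_*$. The difference $D=u_*-u$ is analytic at $0$ and vanishes at $1$. Since $\cosh$ is convex and positive, $-D''>\Lambda\sinh(u)D$. Therefore $(D\varphi'-D'\varphi)'>0$ on $(0,1)$. But $D\varphi'-D'\varphi$ vanishes at both endpoints, a contradiction.
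\end{proof}

\begin{theorem}\label{thm3}
Let $\omega=m(1/2)$, in the original normalization, and let $K$ be given by \eqref{K}. As $N\to\infty$ with $\mu$ fixed,
\[
\far\sim\frac{\sqrt\omega\,K\big(\tfrac12(-1)^N\log\omega\big)^2}{v(1/2)\,N^2}.
\]
\end{theorem}
\begin{proof}
We follow the normalized trajectory of Proposition~\ref{prop2} as $\nu$ increases from zero, and write $\Lambda(\nu)=v\nu N^2/2$. At $\nu=0$ all $q_j$ vanish and $y_j$ increases to $e^b$. So for small $\nu>0$ the trajectory is admissible, with $\max_j\log y_j<b+1$. Let $\nu_2$ be the supremum of the $\nu<\far/\sqrt\omega$ such that it is admissible throughout $(0,\nu]$.

By Lemma~\ref{lem4}, the initial value $y$ increases with $\nu$. It is bounded by $e^M$, so it has a positive limit at $\nu_2$. For fixed $N$, the $x_j$ with $j\ge0$ stay away from zero as $\nu\uparrow\nu_2$, by \eqref{rec}. Lemma~\ref{lem6} gives $y_j\ge x_j/2$ and $\nu x_j\le1/2$. Hence the limiting trajectory at $\nu_2$ is admissible, and $\Phi_N$ is analytic near it. Lemma~\ref{lem8} now gives
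\begin{equation}\label{limsup}
\limsup_{N\to\infty}\Lambda(\nu_2)\le\Lambda_* .
\end{equation}

We claim that both inequalities in \eqref{adm} are strict at $\nu_2$ when $N$ is large. For the second, this follows from \eqref{limsup}. Suppose that the first is an equality for infinitely many $N$. Then there is $\nu_1<\nu_2$ at which $\max_j\log y_j=b+1$. By Lemma~\ref{lem6}(ii), $\Lambda(\nu_1)$ is bounded away from zero. Lemma~\ref{lem8} gives $\Lambda(\nu_1)\to\ell(b+1)^2/2$ and $\Lambda(\nu_2)\to\ell(M)^2/2$. This contradicts $\nu_1<\nu_2$ and the choice of $M$.

If $\nu_2$ were smaller than $\far/\sqrt\omega$, the identity $y_N=e^b$ would persist beyond $\nu_2$ by analytic continuation, and the trajectory would remain admissible. Hence $\nu_2=\far/\sqrt\omega$. Moreover $\eta_N=0$ at $\nu_2$. Otherwise the implicit function theorem would continue $y$, and thus $g$, analytically across the endpoint, contrary to Lemma~\ref{lem4}.

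Finally, let $\nu_0\le\nu_2$ be the first parameter at which some $\eta_j$ vanishes. By Lemma~\ref{lem7}, $\Lambda(\nu_0)$ is bounded away from zero, so Lemma~\ref{lem8} gives $\Lambda(\nu_0)\to\Lambda_*$. Together with \eqref{limsup}, this shows that $\Lambda(\nu_2)\to K(b)^2/2$, which is the assertion.
\end{proof}

\section{Convergence of MINRES and an example}\label{sec6}
The two endpoints combine as follows.

\begin{corollary}\label{cor2}
Under Assumption~\ref{ass2} there are constants $c,C>0$, depending only on $\mu$, such that for each $N$ the following holds with probability tending to one as $n\to\infty$. The condition number satisfies
\[
c\,N\rho^{N/2}\le\kappa(\Q)\le C\,N\rho^{N/2}.
\]
For every right-hand side and every $\mathtt{tol}\in(0,1)$, MINRES in exact arithmetic reduces the preconditioned residual by the factor $\mathtt{tol}$ within
\[
C\,N^{3/2}\rho^{N/4}\log(2/\mathtt{tol})
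\]
iterations.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm2} and~\ref{thm3}, $\near\asymp N^{-1}\rho^{-N/2}$ and $\far\asymp N^{-2}$. Proposition~\ref{prop1} transfers these estimates to $\Q$, and \eqref{outer} controls the outer endpoints. Extend one interval outwards so that the two have equal length, and apply \eqref{minres}.
\end{proof}

As an example, keep equal block sizes and $A_k=0$ for $k\ge1$. Let $\widehat S_k$ be the sample covariance matrix of $s$ fresh Gaussian vectors with mean zero and covariance $\tilde S_k$, where $n/s\to r\in(0,1)$. The $W_k^{-1}$ are independent Wishart matrices. Conditionally on their eigenvalues, Assumption~\ref{ass2} holds almost surely. The Marchenko--Pastur law has $S$-transform $1/(1+rz)$, so (M2) gives $m(q)=1/(1-rq)$. Therefore
\[
\frac\beta\alpha=\Big(\frac{1+\sqrt r}{1-\sqrt r}\Big)^2,\qquad \rho=\frac1{1-r},\qquad \omega=\frac2{2-r},\qquad v(1/2)=\frac{2r}{2-r},
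\]
and Theorem~\ref{thm2} becomes
\[
\near\sim\frac{2\,(1-r)^{\lceil N/2\rceil+1}}{e\,(2-r)\,N}.
\]
For $r=1/4$ we have $\beta/\alpha=9$ and $\rho=4/3$. The worst-case enclosure then allows a condition number and an iteration count of order at least $3^N$. The actual condition number has order $N(4/3)^{N/2}\approx N\cdot1.155^N$, and $O(N^{3/2}\,1.075^N)$ iterations suffice for a fixed tolerance.

\section{Conclusions}\label{sec7}
Random errors in nested Schur complements accumulate at a rate set by the ratio of their arithmetic and harmonic means. For small unbiased errors this rate is of second order in the size of the errors, whereas the worst-case rate is of first order. The bounds in Theorem~\ref{thm1}(a) and (b) hold for arbitrary semi-definite diagonal blocks and non-increasing block sizes.

For isotropic errors, equal block sizes and $A_k=0$ for $k\ge1$, we determined both inner endpoints of the limiting spectrum, and only the one of sign $(-1)^N$ is exponentially small. These asymptotics concern the limit $n\to\infty$ followed by $N\to\infty$. We have not determined how large $n$ must be in terms of $N$ for them to apply, nor how the $N^{-2}$ law changes when the block sizes differ.

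\end{document}
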